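# The Fidelity of a Random Circuit Whose Gates Are Altered After the Circuit Is Seen

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fidelity of a random circuit is usually predicted by multiplying the fidelities of its gates, a rule justified by independence of the errors. We ask what can be achieved by someone who first sees the circuit and then alters its gates, through noise or through calibration.

Small alterations achieve little. For almost every planar circuit of $s$ Haar-random gates and at least polylogarithmic depth, all errors of amplitude $\varepsilon=O(s^{-1/2})$ leave a fidelity of at least $e^{-O(\varepsilon^2s)}-o(1)$. This includes errors designed for the circuit and correlated through an arbitrary quantum environment. For coherent errors we find the exact asymptotic correction to the product formula. For circuits of superlinear depth, the sampled probabilities have the law predicted by Google's noise model, whatever these errors are.

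Unrestricted $Z$-rotations, on the other hand, suffice to fake the cross-entropy score. They can be computed in linear time so that a sample written down in advance scores exponentially high on a Sycamore circuit of any depth.

## 1 Introduction

Google's quantum supremacy claim [2] relies on the prediction

$$\phi\approx\prod_g(1-e_g),\tag{1.1}$$

where $\phi$ is the fidelity of the circuit and $e_g$ is the error rate of gate $g$. This is Formula (77) in the Supplement to [2], without the readout factors.

Rinott, Shoham and Kalai [1] make two observations that motivate this paper. First, (1.1) presupposes independent errors, which may be unrealistic. Second, some gates were calibrated after the circuit had been fixed. For this reason their verification protocol ([1], Section 1.2) lets the experimenter return a modified circuit together with the sample.

Both observations lead to a question that, to our knowledge, has not been studied: how much can be accomplished by changes to the gates that depend on the entire circuit? Google's calibration consists of small adjustments to the 2-gates and of $Z$-rotations of unrestricted size [3]. The answer is very different for these two kinds of change.

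### 1.1 The main model and problem

The $n$ qubits are the vertices of a connected subgraph of $\mathbb Z^2$, and $M=2^n$. A circuit $C$ has $m\le n^p$ cycles, each of which applies 2-gates along a matching. Every edge is used in any $\ell$ consecutive cycles. The gates are independent and Haar distributed on $U(4)$. The numbers $p$ and $\ell$ are fixed, so there are $\Theta(nm)$ gates. We list the gates in a fixed order, cycle by cycle, and write $C_t$ for the first $t$ cycles. The ideal probabilities are $\mathcal P_C(\mathbf x)=|\langle\mathbf x|C|0\rangle|^2$.

A *noise of strength $\varepsilon$* consists of an environment of any finite dimension, its initial unit vector $v$, and Hermitian operators

$$H_g=\sum_P P\otimes B_{g,P},\qquad \|H_g\|\le\varepsilon .$$

Here $P$ runs over the 15 nontrivial Pauli operators on the qubits of $g$, and $B_{g,P}$ acts on the environment. It follows that $\|B_{g,P}\|\le\varepsilon$. The unitary $e^{iH_g}$ is applied after $g$.

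This is the local non-Markovian noise of Terhal and Burkard [5], with the environment's own evolution absorbed into the $B$'s. It includes independent Pauli errors of probability at most $\sin^2\varepsilon$. *We allow the environment, $v$ and all the $H_g$ to depend on $C$.*

If $\Psi_{\rm out}$ is the final state of the qubits and the environment, the fidelity is

$$\phi=\|(\langle0|C^\dagger\otimes I)\Psi_{\rm out}\|^2 .$$

We set $\lambda=\varepsilon^2nm$, so that (1.1) predicts $\phi\ge e^{-O(\lambda)}$. No such bound holds for all circuits. If all gates are the identity and $\varepsilon m\le1$, rotations about a common axis give $\phi=e^{-\Theta(\lambda m)}$.

We call a pair $a=(g,P)$ a *letter* and denote its cycle by $t_a$. With $\tau=M^{-1}\operatorname{tr}$, define

$$A_a=C_{t_a}^\dagger PC_{t_a},\qquad \rho_{ab}=\tau(A_aA_b).$$

Thus $(\rho_{ab})$ is a real correlation matrix determined by $C$. The noise is *coherent* if there is no environment. The $B_a$ are then real numbers, which we denote by $\delta_a$.

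### 1.2 What can be done after seeing the circuit?

**Theorem 1.1.** *There is a constant $c=c(p,\ell)$ such that, with probability tending to 1 as $n\to\infty$, the circuit has the following properties simultaneously for all $\varepsilon$. Put $\Delta=e^{c\lambda}(\log n)^c/\sqrt m$.*

*(a) Every noise of strength $\varepsilon$ satisfies $\phi\ge e^{-c\lambda}-\Delta$.*

*(b) Every coherent noise of strength $\varepsilon$ satisfies*
$$\Big|\phi-\exp\Big(-\sum_{a,b}\rho_{ab}\delta_a\delta_b\Big)\Big|\le\Delta .$$

The theorem is informative from polylogarithmic depth on, and for fidelities down to a small negative power of $m$. The diagonal terms in (b) give (1.1). Section 4 shows that the other terms cannot be omitted.

The next result concerns what the statistician observes. Let $\widetilde{\mathbf x}$ be the measured bitstring. Under Google's noise model, $M\mathcal P_C(\widetilde{\mathbf x})$ has the asymptotic density

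$$f_\phi(z)=\phi ze^{-z}+(1-\phi)e^{-z}.$$

**Theorem 1.2.** *Let $m/n\to\infty$ and fix $\lambda$. Take the Kolmogorov distance between the law of $M\mathcal P_C(\widetilde{\mathbf x})$ and $f_\phi$, where $\phi$ is the fidelity under the given noise. Its supremum over all noises of strength $\varepsilon$ tends to 0 in probability.*

The closest earlier result is due to Dalzell, Hunter-Jones and Brandão [6]. They establish the decay (1.1) for the circuit-averaged cross-entropy under gate-independent local noise, which may be coherent. Correlated Pauli noise is treated in [7], and gate-dependent Markovian noise in [8]. These works, like randomized compiling [9], fix the noise model and then average over the gates. In our theorems the supremum over the noise is taken after the gates are drawn.

For a given circuit, the worst-case bounds of [10] become trivial once $\varepsilon$ times the number of gates exceeds a constant. Theorem 1.1 reaches the square root of that scale of $\varepsilon$. Adversarial errors can also be overcome by encoding [11], but we use no encoding. The exponent in (b) is the linear-response expression of Prosen and Žnidarič [12]. Haug and Kim [13] proposed a Gaussian law of this kind, with numerical support. What is new in (b) is a proof, valid for all $\delta$ at once.

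Our last result goes in the opposite direction. Recall Google's estimator $U=\frac MN\sum_{j=1}^N\mathcal P_C(\widetilde{\mathbf x}^{(j)})-1$, which is about 1 for a noiseless device.

**Theorem 1.3.** *Consider any circuit of depth $m\ge2$ built from the standard Sycamore gates. One can compute $Z$-rotations in $O(nm)$ operations so that, for the calibrated circuit, a uniform sample from a subcube fixed in advance has $EU\ge1.258^{\lfloor n/2\rfloor}-1$.*

Section 6 gives the definitions and a version that allows the 2-gates to have their measured angles. For a circuit that may not be changed, the fast spoofing method of [14] attains 2–12% of the experimental score. Pan and Zhang [15] obtain high scores from a subcube by a large tensor contraction. Aaronson and Zhang [16] produce peaked circuits by appending optimized layers. Our construction adds only $Z$-rotations and computes no amplitude.

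### 1.3 Paper outline

Section 2 collects the scrambling properties that we need, and Section 3 expands the noisy state in the number of errors. Theorems 1.1, 1.2 and 1.3 are proved in Sections 4, 5 and 6. Section 7 concludes, and the Appendix contains two proofs.

## 2 Scrambling in random circuits

Below, $c$ and $\gamma$ are positive constants, $L$ is a bound of the form $c(\log n)^c$, and $\Delta$ is a bound of the form $e^{c\lambda}L/\sqrt m$. All may change from line to line. Theorem 1.1 is trivial unless its error term is below 1. We may therefore assume $L\sqrt{\lambda/m}\le1/2$ and $\Delta\le1$ wherever these quantities occur. Set

$$K=\lceil\log^2n\rceil,\qquad R=\lceil\log^5n\rceil .$$

The first proposition is a routine consequence of published bounds on spectral gaps. It and the next one are proved in the Appendix.

**Proposition 2.1.** *Let $W$ be the product of $r$ consecutive cycles. For each $k$, the operator $E[W^{\otimes k}\otimes\overline W^{\otimes k}]$ is within $c_ke^{-\gamma_kr}$ of its value for Haar measure on $U(M)$, in operator norm.*

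For Pauli operators $P,Q\ne I$, the quantity $E[\tau(QW^\dagger PW)^2]$ is a matrix element of this operator, with $k=2$, between unit vectors. Its Haar value is $1/(4^n-1)$. Hence

$$E[\tau(QW^\dagger PW)^2]\le ce^{-\gamma r}+2\cdot4^{-n}.\tag{2.1}$$

**Proposition 2.2.** *Let $W$ be the product of $R$ consecutive cycles. For any fixed unitary $Y$, fixed unit vectors $\alpha,\beta$, and large $n$,*
$$E\big|\langle\beta|W^\dagger YW|\alpha\rangle-\tau(Y)\langle\beta|\alpha\rangle\big|^2\le e^{-\gamma\log^4n}.$$

Define $\sigma_a=\sum_{b:\,|t_a-t_b|\le R}|\rho_{ab}|$. The support of an operator grows by at most one lattice step per cycle. So if $|t_a-t_b|=r$, then $\rho_{ab}=0$ unless the two gates are within distance $r$. For each $a$ there are at most $c(r+1)^2$ such letters $b$. Together with (2.1), this gives

$$\sigma_a\le L,\qquad E\sigma_a\le c.\tag{2.2}$$

Each $\sigma_a$ depends only on gates within distance $O(R)$ in space and time. It is therefore independent of all but $L$ of the others, and $\operatorname{Var}\sum_a\sigma_a\le Lnm$. By Chebyshev's inequality, and by Markov's inequality with (2.1), with probability tending to 1 we have

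$$\sum_a\sigma_a\le cnm,\qquad\sum_{|t_a-t_b|>R}|\rho_{ab}|\le e^{-K}.\tag{2.3}$$

## 3 Expansion in the number of errors

Put $\Psi=(C^\dagger\otimes I)\Psi_{\rm out}$. Then

$$\Psi=\prod_g\exp\Big(i\sum_PA_{g,P}\otimes B_{g,P}\Big)\,|0\rangle\otimes v,\tag{3.1}$$

with later gates to the left, and $\phi=\|(\langle0|\otimes I)\Psi\|^2$.

We shall approximate $\Psi$ by a combination of quasi-polynomially many vectors that depend only on the circuit. The noise chooses the coefficients but has no influence on the inner products of these vectors. This is the source of the uniformity in our results.

### 3.1 The first cycles

Let $\Psi_R$ be the vector obtained by applying only the factors of (3.1) from the first $R$ cycles. Let $N_q=|1\rangle\langle1|$ on qubit $q$. All but $L$ of these factors commute with $N_q$, and each factor is within $\varepsilon$ of the identity. Hence $\|N_q\Psi_R\|\le L\varepsilon$.

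Since $I-|0\rangle\langle0|\le\sum_qN_q$, there is a unit vector $v'$ such that

$$\|\Psi_R-|0\rangle\otimes v'\|\le L\varepsilon\sqrt n=L\sqrt{\lambda/m}.$$

The remaining factors are unitary. At a cost of $\Delta$ in norm, we may therefore replace $v$ by $v'$ and assume that the first $R$ cycles are noiseless.

### 3.2 Words and clusters

A *word* is a sequence $u=(a_1,\dots,a_k)$ of letters from cycles after $R$, whose gates are in nondecreasing order. Write

$$|u|=k,\qquad A_u=A_{a_k}\cdots A_{a_1},\qquad B_u=B_{a_k}\cdots B_{a_1}.$$

Let $\kappa(u)=\prod_g1/k_g!$, where $k_g$ counts the letters of $u$ at gate $g$. Expanding (3.1) gives

$$\Psi=\sum_{k\ge0}\Psi^{(k)},\qquad\Psi^{(k)}=i^k\sum_{|u|=k}\kappa(u)\,A_u|0\rangle\otimes B_uv .$$

From now on all words have length at most $K$. There are at most $e^{c\log^3n}$ such words. Define $G(u,u')=\langle0|A_{u'}^\dagger A_u|0\rangle$.

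List the cycles that occur in a pair $(u,u')$, and cut the list wherever two consecutive entries differ by more than $R$. This splits the pair into time-ordered *clusters* $(u_1,u_1'),\dots,(u_J,u_J')$, with $J\le2K$. The *size* of a cluster is its total number of letters.

**Proposition 3.1.** *With probability tending to 1,*
$$\sum_{u,u'}\Big|G(u,u')-\prod_{j=1}^J\tau(A_{u_j'}^\dagger A_{u_j})\Big|\le e^{-K}.\tag{3.2}$$

*Proof:* Suppose that the last cluster begins in cycle $t$. Let $W$ consist of cycles $t-R+1,\dots,t$, and let $w,w'$ be the words $u,u'$ with that cluster removed. Then $G(u,u')=\langle\beta|W^\dagger YW|\alpha\rangle$, where

$$\alpha=C_{t-R}A_w|0\rangle,\qquad\beta=C_{t-R}A_{w'}|0\rangle,\qquad Y=C_tA_{u_J'}^\dagger A_{u_J}C_t^\dagger .$$

The vectors $\alpha,\beta$ depend only on cycles up to $t-R$, and $Y$ depends only on cycles after $t$. We may thus condition on them and apply Proposition 2.2. It shows that $G(u,u')$ is within $e^{-\gamma\log^4n}$ of $\tau(A_{u_J'}^\dagger A_{u_J})G(w,w')$ in mean.

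Iterate at most $2K$ times, using $|\tau(\cdot)|\le1$ for unitaries. Then sum over the $e^{c\log^3n}$ pairs and apply Markov's inequality. ∎

The events (2.3) and (3.2) involve neither the noise nor $\varepsilon$. We assume from now on that they hold.

Give a cluster $(u,u')$ of size $k$ the weight $\omega=(2\varepsilon)^k|\tau(A_{u'}^\dagger A_u)|$.

**Proposition 3.2.** *Clusters of size 1 have weight zero. Those of size 2 have total weight at most $c\lambda$. Those of size at least 3 have total weight at most $L\lambda^{3/2}/\sqrt m$.*

*Proof:* Each $A_a$ is traceless, which proves the first claim. Two letters can be divided between $u$ and $u'$ in three ways. So the clusters of size 2 have total weight at most $12\varepsilon^2\sum_a\sigma_a\le c\lambda$.

A cluster of size $k\le2K$ spans at most $2KR$ cycles. Conjugate by $C_t$, where $t$ is its first cycle. Each $A_a$ becomes a traceless operator supported within distance $2KR$ of its gate.

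Join two of the $k$ letters if their gates are within distance $4KR$. If some letter is joined to no other, its operator is a separate tensor factor, and the trace vanishes. So for a cluster of nonzero weight this graph has at most $k/2$ components.

To specify such a cluster, choose:

- its first cycle, in at most $m$ ways;
- the length of $u$ and a rooted spanning forest of the graph, in at most $(k+1)k^k$ ways;
- each root letter, in at most $nL$ ways;
- each other letter given its parent, in at most $L$ ways.

There are thus at most $mn^{k/2}L^k$ of them, with total weight at most $m(L\sqrt{\lambda/m})^k$. Summing over $k\ge3$ completes the proof. ∎

A pair of words is determined by its set of clusters, and the total weight of all clusters is at most $c\lambda+1$. Therefore (3.2) yields

$$\sum_{u,u'}(2\varepsilon)^{|u|+|u'|}|G(u,u')|\le e^{c\lambda+1}+e^{-K}.\tag{3.3}$$

In the same way, for any family $\mathcal F$ of clusters with total weight $\omega(\mathcal F)$,

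$$\sum_{(u,u')\text{ with a cluster in }\mathcal F}(2\varepsilon)^{|u|+|u'|}|G(u,u')|\le\omega(\mathcal F)\,e^{c\lambda+1}+e^{-K}.\tag{3.4}$$

### 3.3 Truncation

**Proposition 3.3.** *The vector $\Phi=\sum_{k\le K}\Psi^{(k)}$ satisfies $\|\Psi-\Phi\|\le\Delta$.*

*Proof:* Run each factor of (3.1) for one unit of continuous time $s$, and denote the current generator by $H(s)$. The time-dependent version of $\Phi$ satisfies

$$\frac{d\Phi}{ds}=iH(s)\Phi(s)-iH(s)\Psi^{(K)}(s).$$

The evolution is unitary and lasts at most $nm$ units of time. Duhamel's formula gives $\|\Psi-\Phi\|\le\varepsilon nm\sup_s\|\Psi^{(K)}(s)\|$.

The vector $\Psi^{(K)}(s)$ has the same form as $\Psi^{(K)}$, with coefficients in $[0,1]$ in place of $\kappa(u)$. By (3.3),

$$\|\Psi^{(K)}(s)\|^2\le\varepsilon^{2K}\sum_{|u|=|u'|=K}|G(u,u')|\le4^{-K}(e^{c\lambda+1}+1).$$

The claim follows because $2^{-K}$ is smaller than every power of $1/n$. ∎

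## 4 The fidelity

As in the classical weak-coupling limit [17], only pairs of errors contribute in the end.

*Proof of Theorem 1.1:* By Proposition 3.3, $\sqrt\phi$ is within $\Delta$ of the norm of

$$\sum_ui^{|u|}\kappa(u)\,G(u,\emptyset)\,B_uv.\tag{4.1}$$

By (3.4) and Proposition 3.2, we may discard the words having a cluster of size at least 3. By (3.2), we may then replace $G$ by the product of traces. These steps cost $\Delta$. What remains is a sum over words all of whose clusters have size 2.

For $R<t\le m$ define

$$D_t=\sum\kappa(a,b)\,\rho_{ab}B_bB_a,\qquad d_t=\varepsilon^2\sum_{a:\,t_a=t}\sigma_a .$$

The first sum is over the words $(a,b)$ with $t_a=t$ and $t_b\le t+R$. The norms of its terms add up to at most $d_t$. By (2.2) and (2.3),

$$\max_td_t\le L\lambda/m\le\tfrac12,\qquad\sum_td_t\le c\lambda .$$

Consider the operator

$$\Gamma=(I-D_m)\cdots(I-D_{R+1}).$$

Its expansion is indexed by sequences of two-letter words with increasing initial cycles. Every remaining word of (4.1) occurs once in this expansion, with the same coefficient.

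Any other term either has more than $K/2$ two-letter words, or has two whose initial cycles differ by at most $2R$. The total norm of those terms is at most

$$2^{-K/2}e^{2\sum_td_t}+2R\,\Big(\max_td_t\Big)\Big(\sum_td_t\Big)e^{\sum_td_t}\le\Delta .$$

We conclude that

$$\big|\sqrt\phi-\|\Gamma v\|\big|\le\Delta.\tag{4.2}$$

Each factor satisfies $\|(I-D_t)y\|\ge(1-d_t)\|y\|\ge e^{-2d_t}\|y\|$. Thus $\|\Gamma v\|\ge e^{-c\lambda}$, which proves (a).

For coherent noise the $D_t$ are real numbers, so

$$\Gamma^2=\exp\Big(-2\sum_tD_t+O(L\lambda^2/m)\Big).$$

Now $2\sum_tD_t$ is the sum of $\rho_{ab}\delta_a\delta_b$ over the ordered pairs with $t_a,t_b>R$ and $|t_a-t_b|\le R$. By (2.2) and (2.3), it differs from the unrestricted sum by at most $L\lambda/m+e^{-K}$. The unrestricted sum equals $\tau\big((\sum_a\delta_aA_a)^2\big)\ge0$. Hence (b) follows from (4.2). ∎

For coherent noise, $e_g=1-|\tau(e^{iH_g})|^2=\sum_P\delta_{g,P}^2+O(\varepsilon^4)$. Part (b) therefore says that, up to $\Delta$,

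$$\phi=\prod_g(1-e_g)\cdot\exp\Big(-\sum_{a\ne b}\rho_{ab}\delta_a\delta_b\Big).\tag{4.3}$$

Suppose first that $\delta$ is chosen independently of $C$. For $a\ne b$, the correlation $\rho_{ab}$ vanishes if $t_a=t_b$. Otherwise it has mean zero, as we see by averaging over the later gate. The terms of (4.3) with $|t_a-t_b|\le R$ have a sum of variance at most $L\varepsilon^4nm$, and the others are negligible by (2.3). So (1.1) holds, however the $\delta_a$ depend on one another.

Dependence on the circuit does change the answer. Choose $J=\Theta(nm)$ disjoint pairs of gates $(g,h)$, where $h$ is the next gate on a qubit $q$ of $g$. Put $H_g=\varepsilon Z_q$ and $H_h=\pm\varepsilon\,hZ_qh^\dagger$, and leave the other gates noiseless. Formula (1.1) predicts $\phi\approx e^{-2\varepsilon^2J}$.

With the minus sign the two errors cancel, and $\phi=1$. With the plus sign they combine into $e^{2i\varepsilon Z_q}$. If we also give each pair a random overall sign, the sum in (b) has mean $4\varepsilon^2J$. So some choice of signs gives $\phi\le e^{-4\varepsilon^2J}+\Delta$.

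Thus an adversary can change the exponent of (1.1) by a constant factor. By (a), the exponent cannot be pushed beyond order $\lambda$.

## 5 The distribution of the sampled probabilities

*Proof of Theorem 1.2:* Here $\Delta\to0$. Let $r=\lfloor\sqrt{nm}\rfloor$, so that $r/n\to\infty$ and $r/m\to0$. Call a letter *late* if it belongs to one of the last $r$ cycles. Let $\Phi'$ be the part of $\Phi$ formed by the words without late letters.

Apply (3.4) to the clusters that contain a late letter. With Proposition 3.2, this gives

$$\|\Phi-\Phi'\|^2\le c\,\varepsilon^2\sum_{a\text{ late}}\sigma_a+o(1).$$

The first term does not depend on the noise, and its mean is $O(r/m)$ by (2.2). Thus $\|\Psi-\Phi'\|\to0$ in probability, uniformly in the noise. It suffices to study the measurement of $(C\otimes I)\Phi'$.

Let $W$ be the last $r$ cycles. Then

$$(C\otimes I)\Phi'=\sum_uW\alpha_u\otimes v_u,\qquad\alpha_u=C_{m-r}A_u|0\rangle,\qquad\|v_u\|\le1 .$$

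The unit vectors $\alpha_u$ depend neither on $W$ nor on the noise. Write $\alpha=\alpha_\emptyset$, so that $\mathcal P_C(\mathbf x)=|\langle\mathbf x|W\alpha\rangle|^2$.

Fix an integer $k\ge0$. The $k$th moment of $M\mathcal P_C(\mathbf x)$, under the measure obtained from $\Phi'$, is $\sum_{u,u'}\langle v_{u'}|v_u\rangle X_{uu'}$, where

$$X_{uu'}=M^k\sum_{\mathbf x}|\langle\mathbf x|W\alpha\rangle|^{2k}\,\overline{\langle\mathbf x|W\alpha_{u'}\rangle}\,\langle\mathbf x|W\alpha_u\rangle .$$

Condition on the earlier cycles, and suppose for a moment that $W$ is Haar distributed. By invariance, we may assume that $\alpha,\alpha_u,\alpha_{u'}$ lie in the span of three basis vectors. Then $X_{uu'}$ is the average, over the $M$ rows of $\sqrt MW$, of a polynomial of fixed degree with bounded coefficients in three entries of the row.

By the Weingarten formula [18], joint moments of fixed order of the entries of $\sqrt MW$ are within $O(1/M)$ of those of independent standard complex Gaussians. Consequently,

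$$E|X_{uu'}-\mu_{uu'}|^2\le c_k/M,\tag{5.1}$$

where $\mu_{uu'}$ is the Gaussian mean,

$$\mu_{uu'}=k!\big(\langle\alpha_{u'}|\alpha_u\rangle+k\langle\alpha_{u'}|\alpha\rangle\langle\alpha|\alpha_u\rangle\big).$$

The left side of (5.1) is a combination of matrix elements of moment operators of order at most $2k+2$. The absolute values of the coefficients sum to at most $c_kM^{2k+2}$. Since $r/n\to\infty$, Proposition 2.1 shows that (5.1) also holds for our $W$.

There are only $e^{c\log^3n}$ pairs of words, so $\sum_{u,u'}|X_{uu'}-\mu_{uu'}|\to0$ in probability. Uniformly in the noise, the $k$th moment is therefore

$$k!\big(\|\Phi'\|^2+k\|(\langle0|\otimes I)\Phi'\|^2\big)+o(1)=k!(1+k\phi)+o(1).$$

The number $k!(1+k\phi)$ is the $k$th moment of $f_\phi$. The densities $f_\phi$, $0\le\phi\le1$, form a compact family of continuous laws, each determined by its moments. The method of moments, applied along subsequences, gives uniform convergence in Kolmogorov distance. ∎

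Theorem 1.2 implies that $E^C U\ge\phi-o(1)$, where $E^C$ is expectation given the circuit. To see this, truncate $M\mathcal P_C$ at a large constant. A device whose gates need only small adjustments can therefore be scored against the *original* circuit, and it still obtains $e^{-c\lambda}-o(1)$.

The theorem also shows that the histogram of sampled probabilities cannot asymptotically distinguish Google's model from any weak noise with the same fidelity. This agrees with the finding of [1], Section 8, that the histogram fits the data although the chi-square test rejects the model.

## 6 Calibration by $Z$-rotations

A *Sycamore circuit* acts on a bipartite array of qubits with classes $\mathcal A$ and $\mathcal B$. Each cycle applies to every qubit a rotation by $\pi/2$ about an equatorial axis of the Bloch sphere, such as $\sqrt X$, $\sqrt Y$ or $\sqrt W$. It then applies 2-gates along a matching between $\mathcal A$ and $\mathcal B$. One more layer of 1-gates precedes the measurement.

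The 2-gate with angles $(\theta,\chi)$ fixes $|00\rangle$, multiplies $|11\rangle$ by $e^{-i\chi}$, and acts on $|01\rangle,|10\rangle$ by

$$\begin{pmatrix}\cos\theta&-i\sin\theta\\-i\sin\theta&\cos\theta\end{pmatrix}.$$

The standard angles are $(\pi/2,\pi/6)$. We assume only that $\cos2\theta<\cos\chi$ for each gate. A *calibration* inserts a $Z$-rotation on each qubit before and after each layer of 2-gates.

Write $[z]$ for the state proportional to $|0\rangle+z|1\rangle$. It lies on the equator when $|z|=1$. The next proposition is a form of the spin-helix identity for XXZ gates; see [19]. The related near-factorization of Sycamore gates with one fixed input is used in [20].

**Proposition 6.1.** *For each 2-gate there is an explicit $z$ such that the gate maps $[z]\otimes[1]$ to a product state $[z']\otimes[y']$ with $|z'|=1$.*

*Proof:* The image is proportional to $|00\rangle+y'|01\rangle+z'|10\rangle+e^{-i\chi}z|11\rangle$, where

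$$z'=z\cos\theta-i\sin\theta,\qquad y'=\cos\theta-iz\sin\theta .$$

It is a product state exactly when $z'y'=e^{-i\chi}z$, that is,

$$i\sin\theta\cos\theta\,(z^2+1)=(\cos2\theta-e^{-i\chi})z.\tag{6.1}$$

If $\cos\theta=0$, take $z=0$. Otherwise $\sin\theta\cos\theta\neq0$ by our assumption, and the two roots have product 1. Take a root with $|z|\le1$. Dividing (6.1) by $z$ and taking real parts gives

$$\sin\theta\cos\theta\,\operatorname{Im}z\,(|z|^{-2}-1)=\cos2\theta-\cos\chi<0 .$$

Hence $\sin\theta\cos\theta\operatorname{Im}z<0$, and

$$|z'|^2=|z|^2\cos^2\theta+\sin^2\theta-2\sin\theta\cos\theta\operatorname{Im}z>|z|^2 .$$

We also have $|z'||y'|=|z|$ and $|z'|^2+|y'|^2=1+|z|^2$. These force $\{|z'|,|y'|\}=\{1,|z|\}$, so $|z'|=1$. ∎

Let $k$ be the number of 2-gates in the last cycle. Let $\Omega$ be a $k$-dimensional subcube whose free coordinates are the $\mathcal B$-qubits of these gates. Its other coordinates may be prescribed arbitrarily. Note that $\Omega$ depends only on the layout of the circuit.

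**Proposition 6.2.** *For $m\ge2$ one can compute a calibration $C'$, in $O(nm)$ arithmetic and trigonometric operations, such that*
$$\mathcal P_{C'}(\Omega)\ge\prod_{g\text{ in the first cycle}}\frac{1+|\cos(\theta_g-\chi_g/2)|}2 .$$

*Proof:* A 1-gate maps the equator onto a great circle through the poles, and this circle meets every latitude. So a 1-gate with adjustable $Z$-rotations on both sides can take a given equatorial state to any prescribed state. By inversion, it can also take any given state to $[1]$.

In the first cycle all qubits reach the equator, and we rotate them to $[1]$. A 2-gate then produces

$$\tfrac12\big(|00\rangle+e^{-i\theta}|01\rangle+e^{-i\theta}|10\rangle+e^{-i\chi}|11\rangle\big).$$

Its squared overlap with $[\pm e^{-i\chi/2}]^{\otimes2}$ is $(1\pm\cos(\theta-\chi/2))/2$. Choose the better sign for each gate. We obtain a product state $\Theta$ with all qubits on the equator. Its squared overlap with the true state is the product in the proposition.

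We choose all later rotations as if the state were $\Theta$. We maintain the property that, after each layer of 2-gates, the image of $\Theta$ is a product state whose $\mathcal A$-qubits and idle qubits are on the equator.

Given this property, use the next layer of 1-gates to send each $\mathcal A$-qubit that is about to interact to the state $[z]$ of its 2-gate. Send every other qubit to $[1]$. By Proposition 6.1, the property holds again after that layer of 2-gates.

After the last layer of 2-gates, every qubit that is fixed in $\Omega$ lies on the equator. Rotate it so that the final 1-gate takes it to the prescribed pole. The image of $\Theta$ is now supported on $\Omega$. Unitary evolution preserves its overlap with the true state, which proves the bound. ∎

*Proof of Theorem 1.3:* A uniform sample from $\Omega$ has $EU=2^{n-k}\mathcal P_{C'}(\Omega)-1$. For the standard gate each factor in Proposition 6.2 equals $(1+\cos75^\circ)/2>0.6294$. The first and last cycles have at most $\lfloor n/2\rfloor$ gates each. Hence

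$$EU\ge2^{\lceil n/2\rceil}\,0.6294^{\lfloor n/2\rfloor}-1\ge1.258^{\lfloor n/2\rfloor}-1.\qquad∎$$

For $n=40$, the size suggested in the protocol of [1], the first bound exceeds 98. For $n=53$ it exceeds 790, whereas Google's reported fidelity is about 0.002. Mixing in uniform bitstrings gives any smaller positive expected score.

The forgery is aimed at $U$, and inspection of bit frequencies can expose it. It is not evidence against the 2019 experiment. There the rotations were attached only to interacting qubits and were shared by different circuits [3]. It does show that $U$ certifies nothing if such rotations may be chosen after the circuit is known. A later variant of the protocol ([3], Section 5.1; see also [4]) discloses the calibration first, and our result gives a concrete reason for that order.

## 7 Conclusion

For Haar-random gates, independence of the errors is not needed to obtain the order of the exponent in (1.1). Weak errors cannot conspire to do more harm than that, even when they share a quantum memory and are designed for the circuit. For coherent errors, the whole departure from the product formula is the sum of local correlations in (4.3). Unrestricted $Z$-rotations behave differently: although they create no entanglement, they can plant a classically known signal that survives at every depth.

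Theorems 1.1 and 1.2 are asymptotic, with large powers of $\log n$, and they give no numerical guarantee at 53 qubits. They do not cover readout errors or Google's discrete gate set. It would be of interest to extend them in these directions, and to find the largest $\lambda$ for which $\phi\ge e^{-c\lambda}$ holds for every noise.

## 8 Appendix: Some proofs

*Proof of Proposition 2.1:* Fix $k$. Let $\Pi_e$ be the $k$th moment operator of a Haar gate on a pair of qubits $e$, and let $\Pi$ be that of a Haar unitary on all qubits. These are orthogonal projections, and $\Pi_e\Pi=\Pi$. Brandão, Harrow and Horodecki [21] prove that, for the edges of a path through all the qubits,

$$\sum_e(I-\Pi_e)\ge\gamma_k(I-\Pi),\tag{8.1}$$

with $\gamma_k>0$ independent of $n$.

The vertices of any connected graph can be ordered so that consecutive vertices are at distance at most 3 [22]. For such a consecutive pair $e'$, we have $I-\Pi_{e'}\le c_k\sum_e(I-\Pi_e)$, where $e$ runs over a connecting path of length at most 3. Indeed, both sides act on a space of bounded dimension. The kernel of the right side is contained in that of the left, because gates on the path generate all unitaries on its qubits.

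Degrees are bounded, so each edge is used for boundedly many pairs. Thus (8.1) holds for the edges of our graph, with a smaller $\gamma_k$.

The moment operator of $\ell$ consecutive cycles is a product of projections $\Pi_e$ in which every edge occurs. Each factor fails to commute with at most $6\ell$ others. By the detectability lemma [23], the norm of this product on $\ker\Pi$ is at most $(1+\gamma_k/(6\ell)^2)^{-1/2}$. Multiplying over $\lfloor r/\ell\rfloor$ blocks proves the claim. ∎

*Proof of Proposition 2.2:* We use the description of second moments by Pauli weights, as in [24]. Every qubit is acted on by some gate of $W$. So the law of $W$ is invariant under left and right multiplication by products of single-qubit unitaries.

Write $Y=\tau(Y)I+\sum_{P\ne I}y_PP$, where $\sum|y_P|^2\le1$. Left multiplication of $W$ by a random Pauli operator removes the cross terms. It is therefore enough to bound $E|\langle\beta|W^\dagger PW|\alpha\rangle|^2$ for each $P\ne I$.

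Let $\pi(Q)=E[\tau(QW^\dagger PW)^2]$. This is a probability distribution on the nontrivial Pauli operators. Right multiplication by a random Pauli operator gives

$$E|\langle\beta|W^\dagger PW|\alpha\rangle|^2=\sum_Q\pi(Q)\,|\langle\beta|Q|\alpha\rangle|^2 .$$

By invariance under single-qubit Clifford gates, $\pi(Q)$ depends only on the support $S$ of $Q$. There are $3^{|S|}$ Pauli operators with support $S$, and

$$\sum_{\operatorname{supp}Q\subseteq S}|\langle\beta|Q|\alpha\rangle|^2=2^{|S|}\,\big\|\operatorname{tr}_{S^c}|\alpha\rangle\langle\beta|\big\|_2^2\le2^{|S|}.$$

The expectation is thus at most $\sum_Q\pi(Q)(2/3)^{|\operatorname{supp}Q|}$. At most $(4n)^j$ Pauli operators have support of size at most $j$. By (2.1), the last sum is at most

$$(2/3)^j+(4n)^j\big(ce^{-\gamma R}+2\cdot4^{-n}\big).$$

Taking $j=\lfloor\gamma R/(2\log4n)\rfloor$ completes the proof. ∎
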